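# Randomized Empirical Processes and Confidence Bands When the Virtual Resample Is Drawn Once and for All

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_N$ be the empirical distribution function of $N$ consecutive terms of a stationary sequence, and let $F_{m_N,N}$ be that of $m_N$ of them, whose indices are drawn with replacement. For independent data, Csörgő (2018) proved that, given the indices, $\sqrt{m_N}(F_{m_N,N}-F_N)$ converges to a Brownian bridge. We ask whether the indices can be drawn once and then used for all dependent data, even data whose law is chosen with knowledge of the indices. We find two thresholds. If $m_N$ is at least of order $N$, almost every draw serves simultaneously for all absolutely regular sequences with mixing rate $(\log r)^{-\gamma}$, $\gamma>1/2$, and this is false for $\gamma<1/2$. For any $m_N\to\infty$, almost every draw serves for all linear processes with smooth innovations and spectral density in $L\log L$, and $u\log u$ cannot be replaced by a function of smaller order.

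## 1. Introduction

Let $(X_k)_{k\in\mathbb Z}$ be a strictly stationary real sequence with continuous marginal distribution function $F$, and let $F_N$ be the empirical distribution function of $X_1,\dots,X_N$. In the virtual resampling of Csörgő (2018), indices $J_1,\dots,J_m$, $m=m_N\to\infty$, are drawn from $\{1,\dots,N\}$ uniformly, with replacement, and independently of the data. Only the observations with these labels are read. Let $w_k^{(N)}$ be the number of draws equal to $k$, and put

$$d_k:=\sqrt m\,\Big(\frac{w_k^{(N)}}{m}-\frac1N\Big)\quad(1\le k\le N),\qquad d_k:=0\ \text{ otherwise}.\tag{1.1}$$

Thus $\sum_k d_k=0$. With $F_{m,N}$ the empirical distribution function of $X_{J_1},\dots,X_{J_m}$, define

$$\mathbb G_N(x):=\sqrt m\,\big(F_{m,N}(x)-F_N(x)\big)=\sum_k d_k\,\mathbf 1(X_k\le x).\tag{1.2}$$

This is Csörgő's process $\tilde\beta^{(1)}_{m_N,N}$. For i.i.d. data and $m_N=o(N^2)$, he shows that

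$$\mathbb G_N\ \Longrightarrow\ B\circ F\quad\text{in the uniform metric, given the weights},\tag{1.3}$$

where $B$ is a Brownian bridge. His statement holds in probability with respect to the weights.

Conditioning on the weights treats the list of indices as a fixed design. For i.i.d. data the positions of the indices play no role. Big data sets, however, are often stored in time order, and then the positions matter. Suppose that the lists, one for each $N$, are generated once and published. *For which stationary super-populations does (1.3) hold with these frozen weights?* The exceptional null set of weights must now be the same for all laws of the data.

The answer is governed by the periodogram of the weights. At a typical frequency it resembles an exponential variable, which leads to the class $L\log L$. When $m_N$ is at least of order $N$, it also has peaks of height about $\log N$. Data of which a fraction $\varepsilon$ is predictable over long ranges can resonate with a peak, with amplitude about $\varepsilon\sqrt{\log N}$. The main work is to show that, up to powers of $\log\log N$, nothing worse happens, uniformly in $x$.

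**Notations.** $P_w$ is the law of the array $w$ of weights. Its rows may depend on each other in any way. $P_{X|w}$ is the law of the data given $w$. We write

$$n:=\min(m,N),\qquad \Lambda:=\log\log N,\qquad e(\lambda):=e^{2\pi\mathrm i\lambda},\quad\lambda\in\mathbb T=\mathbb R/\mathbb Z.$$

For finitely supported sequences, $\hat x(\lambda):=\sum_kx_ke(k\lambda)$ and $(x\star u)(l):=\sum_kx_ku_{k+l}$, so that $\|x\star u\|_2\le\|\hat x\|_\infty\|u\|_2$. The periodogram of the weights is $I_N:=|\hat d|^2$.

A square integrable stationary sequence $(Z_k)$ in a real Hilbert space, centered or not, has a spectral measure $\sigma$, and

$$E\Big\|\sum_kc_kZ_k\Big\|^2=\int|\hat c|^2\,d\sigma.\tag{1.4}$$

We write $f\in L\log L$ if $\int f\log^+f<\infty$. The symbol $|A|$ is Lebesgue measure or cardinality. Constants $c,C>0$ do not depend on $N$.

**Remark 1.1.** The closest earlier work is that of Csörgő, Nasari and Ould-Haye (2017). They prove central limit theorems for means of linear processes given the weights, with $m_N=N$, in $P_w$-probability, and for one process at a time. Davydov and Tempelman (2022) obtain central limit theorems and Brownian bridge limits for randomly sampled ergodic processes, but they average over the indices. Cohen and Conze (2023) fix the sampling sequence, and their functional limit theorem concerns i.i.d. data. For laws of large numbers, our order of quantifiers is that of the universally representative sequences of Lacey, Petersen, Wierdl and Rudolph (1994). We know of no earlier version of the two thresholds below.

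Section 2 states the results, Section 3 applies them to confidence bands, and Section 4 contains the proofs.

## 2. Weak convergence of randomly weighted empirical processes with frozen weights

Recall the coefficients of absolute regularity,

$$\beta(r):=E\sup_{A\in\sigma(X_k:\,k\ge r)}\big|P(A\mid X_k,\ k\le0)-P(A)\big|.$$

**Theorem 1.** *Assume either*

*(a) $\liminf m_N/N>0$ and $\gamma>1/2$, or*

*(b) $m_N\ge N^a$ for some $a>0$, and $\gamma>3$.*

*Then, for $P_w$-almost every $w$, (1.3) holds simultaneously for all stationary sequences with continuous $F$ and $\beta(r)=O((\log r)^{-\gamma})$.*

Long memory is covered by the next result. Consider a linear process

$$X_k=\sum_{j\ge0}a_j\varepsilon_{k-j},\qquad a_0=1,\quad\sum_ja_j^2<\infty,\tag{2.1}$$

whose innovations are i.i.d. and centered, with a $C^2$ density $\varphi$, and satisfy

$$E\varepsilon_0^4<\infty,\qquad\int(\varphi^2+\varphi'^2+\varphi''^2)(1+x^2)\,dx<\infty.\tag{2.2}$$

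Its spectral density is $f=E\varepsilon_0^2\,|\sum_ja_je(j\,\cdot)|^2$.

**Theorem 2.** *Let $m_N\to\infty$ at any rate. For $P_w$-almost every $w$, (1.3) holds simultaneously for all processes (2.1), (2.2) with $f\in L\log L$.*

The exponent $1/2$ and the class $L\log L$ are both critical.

**Theorem 3.** *For $P_w$-almost every $w$ the following hold.*

*(a) If $\liminf m_N/N>0$, there is a stationary sequence with uniform marginals and $\beta(r)=O((\log r)^{-\gamma})$ for every $\gamma<1/2$, such that*

$$\sup_x|\mathbb G_N(x)|\to\infty\quad\text{in }P_{X|w}\text{-probability along a subsequence}.\tag{2.3}$$

*(b) If $m_N\to\infty$, then for every $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(u)=o(u\log u)$ as $u\to\infty$, there is a Gaussian process (2.1) that satisfies $\int\Psi(f)<\infty$ and (2.3).*

These thresholds come from freezing the weights. If the law of the data is fixed first, periodic components are the only obstruction.

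**Proposition 2.1.** *Let $m_N\to\infty$, and fix a stationary sequence with continuous $F$. Then (1.3) holds in $P_w$-probability, in the bounded Lipschitz metric, if and only if for every $x$ the spectral measure of $\mathbf 1(X_k\le x)-F(x)$ has no atoms.*

**Remark 2.1.** No upper bound on $m_N$ is needed. The classical process $\sqrt N(F_N-F)$ is usually treated under summable mixing coefficients (cf. Doukhan, Massart and Rio (1995)). Under long memory it has a different norming and limit (cf. Dehling and Taqqu (1989)). Here the limit is always $B\circ F$.

**Remark 2.2.** We do not decide the boundary case $\gamma=1/2$, and we do not claim that the exponent $3$ in Theorem 1(b) is optimal. The null set is common to all laws of the data, but the speed of convergence may depend on the law.

## 3. Confidence bands via a single virtual resample

Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_t|B(t)|$. The continuous mapping theorem gives the following.

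**Corollary 3.1.** *For $P_w$-almost every $w$, and for all data covered by Theorem 1 or Theorem 2,*

$$P_{X|w}\big(|F_{m,N}(x)-F_N(x)|\le c_\alpha/\sqrt m\ \text{ for all }x\big)\to1-\alpha.\tag{3.1}$$

*If also $m=o(N)$ and $\sqrt m\,\sup_x|F_N(x)-F(x)|\to0$ in probability, then the band $F_{m,N}\pm c_\alpha\sqrt{1/m+1/N}$ covers $F$ with $P_{X|w}$-probability tending to $1-\alpha$.*

These are Csörgő's bands, with no correction for dependence. For the sequences of Theorem 3, the probability in (3.1) has lower limit $0$. With freshly drawn weights it tends to $1-\alpha$ in probability for the same sequences, by Proposition 2.1.

## 4. Proofs

We use the inequalities of Hoeffding, Azuma, Bernstein, Burkholder and Efron–Stein, and the following known facts.

**(F1)** The supremum of a trigonometric polynomial of degree at most $N$ is at most twice its maximum over $8N$ equally spaced points. This follows from Bernstein's bound on the derivative.

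**(F2)** If $g$ is convex and $1$-Lipschitz, and $Y$ has independent coordinates in $[0,1]$, then $P(g(Y)>Eg(Y)+t)\le e^{-t^2/2}$ (Boucheron, Lugosi and Massart (2013), Theorem 6.10).

**(F3)** For $m$ i.i.d. centered vectors $Y_s\in\mathbb R^p$ with identity covariance, the normal approximation to $m^{-1/2}\sum Y_s$ has error at most $Cp^{1/4}E|Y_1|^3/\sqrt m$ on convex sets (Bentkus (2003)).

**(F4)** A martingale array that satisfies Lindeberg's condition, and whose conditional variances converge in probability to a constant $v$, has row sums converging to $N(0,v)$ (Hall and Heyde (1980), Corollary 3.1 and the remarks following it).

**(F5)** Convergence of finite-dimensional distributions and asymptotic equicontinuity in probability imply weak convergence in $\ell^\infty[0,1]$ (van der Vaart and Wellner (1996), Section 1.5).

Two lemmas describe the weights.

**Lemma 4.1.** *Let $m_N\to\infty$. Almost surely, for all large $N$,*

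$$\max_k|d_k|\le n^{-1/3},\quad\Big|\sum_kd_k^2-1\Big|\le n^{-1/3},\quad\max_{1\le h\le n}\sup_\lambda\Big|\sum_kd_kd_{k+h}e(k\lambda)\Big|\le n^{-1/3},\tag{4.1}$$

*and, with an absolute constant $c_0>0$,*

$$\|I_N\|_\infty\le48\log N,\qquad\int e^{c_0I_N}\le C.\tag{4.2}$$

**Lemma 4.2.** *Let $\liminf m_N/N>0$. Almost surely, for all large $N$ and all sequences $u,v$ supported in $[0,2N]$:*

*(a) if $u$ is complex, $|u|\le1$ and $\|u\|_1\le\delta N$, then*
$$\|d\star u\|_2^2\le CN\Lambda^3(\delta+\delta^2\log N);$$

*(b) if $u,v$ are real and each has at most $N/\log^8N$ nonzero terms, then*
$$|\langle d\star u,v\rangle|\le C\|u\|_2\|v\|_2/\log N.$$

Neither lemma involves the data, and they supply the only null sets in Theorems 1 and 2. In the next three lemmas, $w$ is any fixed array satisfying their conclusions. The filtration $(\mathcal F_k)$ is generated by a stationary sequence with shift $T$, and has trivial $\mathcal F_{-\infty}$. Adapted stationary sequences are of the form $Z_k=Z_0\circ T^k$.

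**Lemma 4.3.** *Let $(\kappa_k)$ be a stationary sequence of random positive measures on $[0,1]$, with masses at most $1$ and expected mass $\varepsilon$. For large $N$, uniformly in $(\kappa_k)$,*

$$E\sup_t\Big|\sum_kd_k\kappa_k[0,t]\Big|\le\begin{cases}C\sqrt\varepsilon\,\log^{3/2}N&\text{in general},\\ C\Lambda^{5/2}\big(\sqrt\varepsilon+\varepsilon\sqrt{\log N}\big)&\text{if }\liminf m_N/N>0.\end{cases}$$

**Lemma 4.4.** *Let $1\le r\le n^{1/12}$, and let $(U_k,\omega_k)$ be adapted and stationary in $[0,1]^2$. Both may depend on $N$. Suppose that*

$$E(\omega_k\mathbf 1_A(U_k)\mid\mathcal F_{k-r})=q_k(A):=\int_Aq_k(t)\,dt$$

*for Borel sets $A$, and that $E\int q_0^2$ is bounded in $N$. Then*

$$M_N(t):=\sum_kd_k\big(\omega_k\mathbf 1(U_k\le t)-q_k[0,t]\big)$$

*is asymptotically equicontinuous.*

**Lemma 4.5.** *If $f\in L\log L$, then $\sup_N\int I_Nf<\infty$. For a real, centered, square integrable, adapted stationary sequence, $\sum_kd_kZ_k\Rightarrow N(0,EZ_0^2)$ in each of the following cases:*

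*(a) $E(Z_0\mid\mathcal F_{-s})=0$ for some $s$;*

*(b) $(Z_k)$ has a spectral density in $L\log L$.*

We first deduce the results of Section 2, and then prove the lemmas.

### Proof of Theorem 1

Let $\mathcal F_k=\sigma(X_j:j\le k)$. Mixing makes $\mathcal F_{-\infty}$ trivial. Put $U_k=F(X_k)$ and $\mathbb U_N(t)=\sum_kd_k\mathbf 1(U_k\le t)$, so that $\mathbb G_N=\mathbb U_N\circ F$ almost surely. Take $r=\lfloor n^{1/12}\rfloor$. Then $\beta(r)=O(\log^{-\gamma}N)$.

Let $\mu_k$ be the law of $U_k$ given $\mathcal F_{k-r}$. Let $q_k$ be the minimum of $1$ and the density of the absolutely continuous part of $\mu_k$. Let $\omega_k\in[0,1]$ be the value at $U_k$ of the Radon–Nikodym derivative of $q_k\,dt$ with respect to $\mu_k$. The hypotheses of Lemma 4.4 then hold.

The three positive measures

$$(1-\omega_k)\delta_{U_k},\qquad(1-q_k)\,dt,\qquad\mu_k-q_k\,dt$$

have the same expected mass, namely $E\sup_A\big|\mu_0(A)-|A|\big|\le\beta(r)$. Let $R_N^1,R_N^2,R_N^3$ be the corresponding processes $\sum_kd_k\kappa_k[0,t]$. By Lemma 4.3 their suprema tend to $0$ in $L^1$, in both cases (a) and (b). Since $\sum d_k=0$,

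$$\mathbb U_N=M_N+R_N^1-R_N^2.$$

Hence $\mathbb U_N$ is asymptotically equicontinuous.

Now let $Z_k$ be a fixed finite linear combination of variables $\mathbf 1(U_k\le t)-t$, and put $Z_k^{[s]}=E(Z_k\mid\mathcal F_{k-s})$. For fixed $s\le r$ write

$$Z_k=(Z_k-Z_k^{[s]})+(Z_k^{[s]}-Z_k^{[r]})+Z_k^{[r]}.$$

The weighted sum of the first terms is asymptotically normal by Lemma 4.5(a). That of the third terms is a linear combination of values of $R_N^3-R_N^2$, so it tends to $0$. The middle terms are uncorrelated at lags $\ge r$. By (4.1), their weighted sum has variance at most $(2+2rn^{-1/3})E(Z_0^{[s]})^2$.

Since $E(Z_0^{[s]})^2\to0$ as $s\to\infty$, we get $\sum d_kZ_k\Rightarrow N(0,EZ_0^2)$. The Cramér–Wold device and (F5) complete the proof. $\square$

### Proof of Theorem 2

We split the process into a martingale and a smooth part, as in Wu (2003). Let $\mathcal F_k=\sigma(\varepsilon_j:j\le k)$, $b_j=a_j\mathbf 1(j\ge1)$ and $Y_k=\sum_jb_j\varepsilon_{k-j}$. Let $H$ be the Cauchy distribution function and $U_k=H(X_k)$. Given $\mathcal F_{k-1}$, $U_k$ has density $q_k=\Gamma(Y_k)$, where

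$$\Gamma(y)(H(x))=\pi(1+x^2)\varphi(x-y).$$

By (2.2), $\Gamma:\mathbb R\to L^2[0,1]$ is $C^2$, and $\|\Gamma^{(j)}(y)\|\le C(1+|y|)$ for $j=0,1,2$. Treating $|h|\le1$ and $|h|>1$ separately, we obtain

$$\begin{aligned}\|\Gamma(y+h)-\Gamma(y)-h\Gamma'(y)\|&\le C(1+|y|)h^2,\\ \|\Gamma'(y+h)-\Gamma'(y)\|&\le C(1+|y|)|h|.\end{aligned}\tag{4.3}$$

We claim that $q_k-Eq_0$ has a spectral density in $L\log L$. For real, finitely supported $(c_k)$, let $W=\sum c_k\Gamma(Y_k)$. Let $W_l$ and $Y_{k,l}$ result from setting $\varepsilon_l=0$ in $W$ and $Y_k$. Use the first line of (4.3), the independence of $\varepsilon_l$ and $(Y_{k,l})_k$, and then the second line. This gives

$$\big(E\|W-W_l\|^2\big)^{1/2}\le C\Big(E\Big\|\sum_kc_kb_{k-l}\Gamma'(Y_k)\Big\|^2\Big)^{1/2}+C\sum_k|c_k|b_{k-l}^2.$$

Let $\tau$ be the spectral measure of $\Gamma'(Y_k)$, and let $g=|\sum_jb_je(j\,\cdot)|^2$, which lies in $L\log L$. The Efron–Stein and Young inequalities yield

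$$\begin{aligned}E\|W-EW\|^2&\le C\sum_{k,k'}c_kc_{k'}\Big(\sum_lb_{k-l}b_{k'-l}\Big)E\langle\Gamma'(Y_k),\Gamma'(Y_{k'})\rangle+C\sum_kc_k^2\\&=C\int|\hat c|^2\,(g*\tau+1).\end{aligned}$$

All measures here are symmetric, and every even nonnegative trigonometric polynomial is of the form $|\hat c|^2$. Hence $q_k-Eq_0$ has a spectral density $f_q\le C(g*\tau+1)$. By Jensen's inequality $f_q\in L\log L$, as claimed.

With $r=1$ and $\omega_k=1$ in Lemma 4.4,

$$\sum_kd_k\mathbf 1(U_k\le t)=M_N(t)+\int_0^tQ_N,\qquad Q_N:=\sum_kd_k(q_k-Eq_0).$$

By Lemma 4.5, $E\|Q_N\|^2=\int I_Nf_q$ is bounded. Also $|\int_s^tQ_N|\le|t-s|^{1/2}\|Q_N\|$. So both terms are asymptotically equicontinuous.

For bounded $h$, we have

$$h(U_k)-Eh(U_0)=\big(h(U_k)-\langle h,q_k\rangle\big)+\langle h,q_k-Eq_0\rangle.$$

The first term is a martingale difference, so the sum has spectral density at most $C(1+f_q)$. Lemma 4.5(b) gives the finite-dimensional convergence. Apply (F5) and compose with $H$. $\square$

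### Proof of Theorem 3(a)

Let $p=\lfloor n^{1/4}\rfloor$. The vector $(\hat d(j/N))_{1\le j\le p}$ is a normalized sum of $m$ i.i.d. vectors of length $\sqrt p$, with the covariance of independent standard complex normal variables. By (F3),

$$P_w\big(\|I_N\|_\infty\le\tfrac12\log p\big)\le(1-p^{-1/2})^p+Cp^{7/4}m^{-1/2}\to0.$$

So for almost every $w$, Lemmas 4.1 and 4.2 apply, and there are $N_j\to\infty$ and $\lambda_j$ with $I_{N_j}(\lambda_j)\ge c\log N_j$. Put

$$\Lambda_j=\log\log N_j,\quad L_j=\Big\lceil\frac{N_j\Lambda_j}{\sqrt{\log N_j}}\Big\rceil,\quad\pi_j=\frac{\Lambda_j^4}{N_j},\quad\eta_j=\pi_jL_j.$$

After thinning, we may assume $\pi_j<1$, $L_j\le N_j\le L_{j+1}$ and $\eta_{j+1}\le\eta_j/2$.

*Construction.* Independently for each $j\ge1$ and $s\in\mathbb Z$, declare $(s,s+L_j]$ to be a *stretch of type $j$* with probability $\pi_j$, and give it an independent uniform phase $\phi_{j,s}\in\mathbb T$. Each integer $k$ lies in finitely many stretches. If it lies in none, put $\theta_k=0$. Otherwise take the latest of those of highest type, and put

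$$\theta_k=\cos2\pi\big((k-s)\lambda_j+\phi_{j,s}\big).$$

Given all this, let the $X_k$ be independent, with density $1+\theta_k$ on $(0,\frac12]$ and $1-\theta_k$ on $(\frac12,1)$. The sequence is stationary and has uniform marginals.

*Mixing rate.* Resampling the stretches with $s<0$ produces a copy of $(X_k)_{k\ge r}$ that is independent of $(X_k)_{k\le0}$. The copy agrees with the original unless an old or a new stretch with $s<0$ reaches $r$. Therefore

$$\beta(r)\le2\sum_{j:L_j>r}\eta_j=O((\log r)^{-\gamma})\quad\text{for every }\gamma<1/2.$$

*Divergence.* Take $N=N_j$ and drop the index $j$. Let $A_s=\sum_{s<k\le s+L}d_ke(k\lambda)$. At most $2N$ of these numbers are nonzero. By the choice of $\lambda$, and by Lemma 4.2(a) with $u_k=e(k\lambda)\mathbf 1(1\le k\le L)$,

$$\sum_s|A_s|\ge L|\hat d(\lambda)|\ge c_1N\Lambda,\qquad\sum_s|A_s|^2\le CN\Lambda^5.$$

By Cauchy–Schwarz, at least $cN/\Lambda^3$ values of $s$ have $|A_s|\ge c_1\Lambda/4$. The following three events have probability tending to one.

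1. A stretch of type $j$ starts at such a value $s$. The expected number is at least $c\Lambda$.
2. The stretches of type $j$ that meet $[1,N]$ are disjoint. The expected number of overlapping pairs is $O(\Lambda^9/\sqrt{\log N})$.
3. No stretch of higher type meets $[1,N]$. The expected number is at most $2\sum_{i>j}\eta_i$.

On their intersection, condition on all stretches and on all phases except that of one stretch from event 1. Then $\sum d_k\theta_k$ is a constant plus $|A_s|\cos2\pi\phi$, with $\phi$ uniform. Hence $|\sum d_k\theta_k|\to\infty$ in probability. Finally, $\mathbb G_N(\frac12)-\frac12\sum d_k\theta_k$ has second moment at most $\sum d_k^2$. This proves (2.3). $\square$

### Proof of Theorem 3(b)

For almost every pair $(\lambda,\lambda')$, Lindeberg's theorem shows that $\hat d(\lambda)$ and $\hat d(\lambda')$ converge jointly to independent standard complex normal variables. Let $O_j=\{2^{-j-1}<|\lambda|<2^{-j}\}$, $j\ge1$. Computing two moments gives

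$$|O_j\cap\{I_N>t\}|\to2^{-j}e^{-t}\quad\text{in }P_w\text{-probability}.$$

So almost surely, for all $j,t\in\mathbb N$, this measure exceeds $2^{-j-1}e^{-t}$ for infinitely many $N$. Fix such a $w$ that also satisfies Lemma 4.1.

We choose $A_j,t_j,N_j,E_j$ recursively, in this order, and set

$$\rho_j=2^{-j-1}e^{-t_j},\qquad f_j=\frac{A_j}{t_j\rho_j}\mathbf 1_{E_j}.$$

Put $A_j=j+\sum_{i<j}\|f_i\|_\infty$. Take an integer $t_j\ge j$ so large that

$$\frac{A_j}{t_j}\Big(1+\sum_{i<j}\|I_{N_i}\|_\infty\Big)\le2^{-j},\qquad\rho_j\Psi\Big(1+\frac{A_j}{t_j\rho_j}\Big)\le2^{-j}.$$

The second requirement can be met because $\Psi(u)=o(u\log u)$. Then take a large $N_j>N_{j-1}$ and a symmetric set $E_j\subset O_j\cap\{I_{N_j}>t_j\}$ of measure $\rho_j$.

Let $f=1+\sum f_j$. Then $\int\Psi(f)<\infty$ and $v:=\int f\in[1,2]$. Since $\log f$ is integrable, the centered Gaussian sequence with spectral density $f$ has the form (2.1). By (4.2) and Jensen's inequality, the average of $I_{N_j}$ over any set of measure $\rho_j$ is at most $Ct_j$. Consequently

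$$s_j^2:=\int I_{N_j}f\ge A_j\to\infty,\qquad\sup_y\int I_{N_j}(\lambda)f(\lambda-y)\,d\lambda\le CA_j.\tag{4.4}$$

Write $x=h_K(x)+g_K(x)$, where $h_K$ clips $x$ to $[-K,K]$. Then

$$\Big|\sum_kd_kh_K(X_k)\Big|=\Big|\int_{-K}^K\mathbb G_N\Big|\le2K\|\mathbb G_N\|_\infty.$$

By the Hermite expansion, the spectral density of $g_K(X_k)$ is $Eg_K(X_0)^2$ times a mixture of convolution powers of $f/v$. Each such power is an average of translates of $f/v$. By (4.4), at $N=N_j$ the sum $\sum d_kg_K(X_k)$ thus has second moment at most $Cs_j^2Eg_K(X_0)^2$.

Since $\sum d_kX_k$ is $N(0,s_j^2)$, for all $y,\delta>0$,

$$P\big(\|\mathbb G_{N_j}\|_\infty\le y\big)\le\frac{2Ky}{s_j}+\delta+\frac{C}{\delta^2}Eg_K(X_0)^2.$$

Let $j\to\infty$, then $K\to\infty$, then $\delta\to0$. $\square$

### Proof of Proposition 2.1

We use the two-copy device of Hoeffding (1952). Let $X'$ be an independent copy of $X$, and let $h$ be a linear combination of functions $\mathbf 1(\cdot\le x)-F(x)$. Put

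$$v=Eh(X_0)^2,\qquad S=\sum d_kh(X_k),\qquad S'=\sum d_kh(X_k').$$

Given the data, $(S,S')$ is a normalized sum of $m$ i.i.d. bounded centered vectors. Their variances $\hat v,\hat v'$ and covariance $\hat c$ are the empirical ones of $(h(X_k),h(X_k'))_{k\le N}$. By Wiener's lemma,

$$E\Big(\frac1N\sum_{k\le N}h(X_k)h(X_k')\Big)^2=\frac1{N^2}\sum_{k,l\le N}\big(Eh(X_k)h(X_l)\big)^2\tag{4.5}$$

converges to the sum of the squared atoms of the spectral measure of $h(X_k)$.

Suppose that there are no atoms. Then $F_N\to F$ in probability, pointwise and hence uniformly, and $(\hat v,\hat v',\hat c)\to(v,v,0)$ in probability. So $S$ and $S'$ converge jointly to independent $N(0,v)$ variables. It follows that $E_{X|w}e^{\mathrm iS}\to e^{-v/2}$ in $L^2(P_w)$, which gives the finite-dimensional convergence.

Given the data, $\mathbb G_N$ is distributed as a uniform empirical process composed with $F_N$. It is therefore asymptotically equicontinuous under the joint law, for the pseudometric $|F(x)-F(y)|$. By Markov's inequality the same holds under $P_{X|w}$, in $P_w$-probability. This proves sufficiency.

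Conversely, assume (1.3) in probability and take $h=\mathbf 1(\cdot\le x)-F(x)$. Then $S,S'$ converge jointly to independent $N(0,v)$ variables, and their moments converge by Hoeffding's inequality. We have

$$ES^2=E\hat v=v-E(F_N(x)-F(x))^2,\qquad ES^2S'^2=(E\hat v)^2+2E\hat c^2+O(1/m).$$

Thus $F_N(x)\to F(x)$ and $\hat c\to0$ in $L^2$, so (4.5) tends to $0$. $\square$

### Proof of Lemma 4.1

We show that the failure probabilities are summable in $N$.

*Proof of (4.1) when $m\le N^{1/10}$.* Call a draw close if it lies within distance $m$ of an earlier draw. Two or more close draws occur with probability at most $m^2(3m^2/N)^2=O(N^{-7/5})$. Otherwise $w_k\le2$, $|\sum w_k^2-m|\le2$, and $\sum w_kw_{k+h}\le2$ for $1\le h\le m$. Then $|d_k|\le2/\sqrt m$, and the other two quantities in (4.1) are at most $2/m+3m/N$.

*Proof of (4.1) when $m>N^{1/10}$.* Let $v_s=m^{-1/2}(\delta_{J_s}-N^{-1}\mathbf 1_{[1,N]})$ and $d^{(s)}=v_1+\dots+v_s$. By Bernstein's maximal inequality,

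$$\max_s\|d^{(s)}\|_\infty\le b:=n^{-1/2}\log^2N$$

outside an event of probability $O(e^{-c\log^2N})$. For $Q(x,y)=\sum_kx_ky_{k+h}e(k\lambda)$,

$$Q(d,d)=\sum_sQ(v_s,v_s)+\sum_s\big[Q(v_s,d^{(s-1)})+Q(d^{(s-1)},v_s)\big].$$

The first sum equals $1-1/N$ if $h=\lambda=0$, and has modulus at most $3/N$ if $h\ge1$. The second is a martingale. Stop it when $\|d^{(s)}\|_\infty$ first exceeds $b$, so that its increments are at most $4b/\sqrt m$. By Azuma's inequality it exceeds $b\log N=o(n^{-1/3})$ with probability $O(e^{-c\log^2N})$. A union bound over $h$ and the grid of (F1) gives (4.1).

*Proof of (4.2).* Hoeffding's inequality gives $P_w(I_N(\lambda)>t)\le4e^{-t/4}$. With $t=12\log N$ and (F1), this proves the first bound, as in Salem and Zygmund (1954).

For the second, let $p=\lfloor\frac1{10}\log N\rfloor$, so that $3^p\le N^{1/8}$. Call $(\lambda_1,\dots,\lambda_p)$ *separated* if every nontrivial combination with coefficients in $\{0,\pm1\}$ is at distance at least $N^{-1/2}$ from $0$ in $\mathbb T$. For such a tuple and any phases $\phi_j$, put $V=\sum_j\cos2\pi(J_1\lambda_j+\phi_j)$. Use $e^{ax}\le\cosh a+x\sinh a$ for $|x|\le1$, and expand the product. This gives

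$$Ee^{aV}\le(\cosh a)^p(1+3^pN^{-1/2})\le2e^{a^2p/2},\qquad a\in\mathbb R.$$

So $V$ is sub-Gaussian, and $Ee^{a(V-EV)}\le e^{Ka^2p}$ with an absolute $K$. By independence, the same bound holds for the moment generating function of $\sum_j\operatorname{Re}(e(\phi_j)\hat d(\lambda_j))$. If all $I_N(\lambda_j)>t$, this sum exceeds $p\sqrt{t/2}$ for some choice of $\phi_j\in\{0,\frac14,\frac12,\frac34\}$. Hence

$$P_w\big(I_N(\lambda_j)>t\text{ for all }j\big)\le(4e^{-t/(8K)})^p.$$

Let $E_t=\{I_N>t\}$. If $|E_t|\ge N^{-1/4}$, the proportion of tuples in $E_t^p$ that are not separated is at most $2\cdot3^pN^{-1/4}\le\frac12$. Integrating the last display over separated tuples, we get

$$\tfrac12\rho^pP_w(|E_t|\ge\rho)\le(4e^{-t/(8K)})^p,\qquad\rho\ge N^{-1/4}.$$

Take $c_0=\min(1/(32K),1/400)$ and $\rho=e^{-2c_0t}$, which is admissible for $t\le48\log N$. For $t$ above an absolute constant $t_0$, we obtain $P_w(|E_t|\ge e^{-2c_0t})=O(N^{-3})$. So eventually $|E_t|\le e^{-2c_0t}$ for all integers $t\ge t_0$, and $\int e^{c_0I_N}\le C$ follows. $\square$

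### Proof of Lemma 4.2

Part (a) is in the spirit of the $\Lambda(p)$ theorems of Bourgain (1989) and Talagrand (1995). Part (b) is akin to the restricted isometry estimates of Rudelson and Vershynin (2008) and Krahmer, Mendelson and Rauhut (2014). The entropy descent in Step 2 follows the approach of Lee (2017) to the lemma of Chang (2002). We run it through all scales with a single entropy budget, which avoids an extra factor $\log N$ in (a).

*Step 1: reduction to bounded independent weights.* Extend the draws to an infinite sequence. Let $m'$ be an independent Poisson variable with mean $m$, and let $w_k'$ be the counts among the first $m'$ draws. The variables $Z_k=(w_k'-m/N)/\sqrt{m/N}$, $1\le k\le N$, are i.i.d., with variance $1$ and $Ee^{|Z_k|}\le C$.

The event $|m'-m|\le\sqrt m/\log N$ is independent of $d$ and has probability at least $c/\log N$. On it, $\|d-Z/\sqrt N\|_1\le1/\log N$.

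Let $\sqrt Nz_k$ be $Z_k\mathbf 1(|Z_k|\le6\Lambda)$ minus its mean, and put $y=Z/\sqrt N-z$. For integers $q\ge2$,

$$E|Z_k|^q\mathbf 1(|Z_k|>6\Lambda)\le C\,2^qq!\,\log^{-3}N.$$

So Bernstein's inequality and (F1) give $\|\hat y\|_\infty\le C/\log N$ with probability $1-O(N^{-2})$.

A perturbation whose Fourier transform is $O(1/\log N)$ changes only the constants in (a) and (b). It thus suffices to prove them for $z$ with probability $1-O(N^{-2})$. They then fail for $d$ with probability $O(N^{-2}\log N)$, which is summable.

From now on, Fourier transforms are restricted to the $4N$ points $j/(4N)$ and regarded as vectors in $\mathbb C^{4N}$. For the orthogonal projection $\Pi$ onto a fixed subspace, $E\|\Pi\hat z\|^2\le4\operatorname{rank}\Pi$. Also, $\|\Pi\hat z\|$ is a convex $2$-Lipschitz function of $\sqrt Nz$. By (F2),

$$P\big(\|\Pi\hat z\|^2>C\Lambda^2(\operatorname{rank}\Pi+x)\big)\le e^{-x}.\tag{4.6}$$

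*Step 2: coding the large Fourier coefficients.* Let $u$ be a probability vector on $\mathbb Z/4N\mathbb Z$, with relative entropy $\mathcal H$ with respect to the uniform vector. Start with $\nu$ uniform, and run stages $i=0,1,\dots$, with $\alpha_i=2^{-i}$.

The test functions are the $16N$ functions $\pm\cos2\pi k\lambda$ and $\pm\sin2\pi k\lambda$ of $k$. In stage $i$, as long as some test function $\psi$ has $\langle u-\nu,\psi\rangle>\alpha_i/8$, replace $\nu$ by $\nu e^{\alpha_i\psi/8}$, normalized. By Hoeffding's lemma, each replacement lowers the relative entropy of $u$ with respect to $\nu$ by at least $\alpha_i^2/128$. So the numbers $k_i$ of replacements satisfy $\sum\alpha_i^2k_i\le128\mathcal H$.

Record stages $0,\dots,i$ as a word in the test functions, with one extra letter marking the end of a stage. Its length $\ell_i=\sum_{j\le i}(k_j+1)$ satisfies

$$\sum_i\alpha_i^2\ell_i\le C(\mathcal H+1).\tag{4.7}$$

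The word determines the vector $\nu$ at the end of stage $i$. It therefore determines $E_i:=\{|\hat\nu|>3\alpha_i/4\}$ and $u^{(i)}:=\hat\nu\mathbf 1_{E_i}$. Since $|\hat u-\hat\nu|\le\alpha_i/4$,

$$\{|\hat u|>\alpha_i\}\subset E_i\subset\{|\hat u|>\alpha_i/2\},\qquad|u^{(i)}-\hat u|\le\alpha_i,\qquad|u^{(i)}|\le2|\hat u|.\tag{4.8}$$

*Step 3: proof of (a).* There are at most $(16N+1)^\ell$ words of length $\ell$. Apply (4.6) with $x=C\ell\log N$ to the coordinate subspace determined by each word. With probability $1-O(N^{-2})$, for all $u$ and $i$,

$$\sum_{\lambda\in E_i}|\hat z(\lambda)|^2\le C\Lambda^2(|E_i|+\ell_i\log N).$$

By Parseval's identity, (4.8) and (4.7),

$$4N\|z\star u\|_2^2\le4\sum_i\alpha_i^2\sum_{\lambda\in E_i}|\hat z(\lambda)|^2\le C\Lambda^2\big(N\|u\|_2^2+(\mathcal H+1)\log N\big).$$

If $0\le u\le1$ and $\|u\|_1=\delta N$, apply this to $u/(\delta N)$, for which $\mathcal H\le\log(4/\delta)$. We get

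$$\|z\star u\|_2^2\le CN\Lambda^2\big(\delta+\delta^2(1+\log(4/\delta))\log N\big).$$

Treating $\delta\ge\log^{-2}N$ and $\delta<\log^{-2}N$ separately gives (a). A complex $u$ is a combination of four nonnegative ones.

*Step 4: proof of (b).* For probability vectors $u,v$, put $\Sigma=\|\hat u\|+\|\hat v\|$ and

$$\Delta_i=u^{(i)}\overline{v^{(i)}}-u^{(i-1)}\overline{v^{(i-1)}},\qquad u^{(-1)}=v^{(-1)}=0.$$

By (4.8), $\|\Delta_i\|\le C\alpha_i\Sigma$. By (4.7) and $\mathcal H\le\log4N$, the vector $\Delta_i$ is determined by two words of length at most $C\alpha_i^{-2}\log N$. Apply (4.6) to the lines spanned by all possible $\Delta_i$. With probability $1-O(N^{-2})$,

$$|\langle\Delta_i,\hat z\rangle|\le C\Lambda\Sigma\log N\quad\text{for all }u,v,i.$$

Sum over $i\le\lceil\log_2N\rceil$. The remaining part of $\hat u\overline{\hat v}$ has norm at most $C\Sigma/N$, while $\|\hat z\|\le C\Lambda\sqrt N$. By Parseval's identity and homogeneity,

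$$|\langle z\star u,v\rangle|\le C\Lambda N^{-1/2}\log^2N\,\big(\|u\|_2\|v\|_1+\|u\|_1\|v\|_2\big).$$

This extends to real $u,v$ by taking positive and negative parts. Under the support condition, $\|u\|_1\le\sqrt N\|u\|_2/\log^4N$, and likewise for $v$. This proves (b). $\square$

### Proof of Lemma 4.3

We combine Calderón's transference with the Rademacher–Menshov decomposition. Given $(\kappa_k)$, draw independent $V_k$ from $\kappa_k$, placing the missing mass at the point $2$. By Jensen's inequality and stationarity, the expectation to be bounded is at most

$$E\frac1N\sum_{l=0}^{N-1}S^*(l)\le N^{-1/2}E\|S^*\|_2,\qquad S^*(l):=\sup_{t\le1}\Big|\sum_kd_k\mathbf 1(V_{k+l}\le t)\Big|.$$

Norms in $l$ are taken over $0\le l<N$. Let $D=\{1\le k\le2N:V_k\le1\}$ and $|D|=\delta N$, so that $E\delta=2\varepsilon$. We bound $\|S^*\|_2$ for each outcome with $D$ nonempty.

Order $D$ by the values $V_k$. Let $\mathcal Q_j$ be the family of complete dyadic segments of this ordering of length $2^{\lfloor\log_2|D|\rfloor-j}$. There are $O(\log N)$ levels $j$. Each set $\{k\in D:V_k\le t\}$ is a disjoint union of at most one segment from each level. Hence

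$$S^*\le\sum_jS_j,\qquad S_j:=\max_{Q\in\mathcal Q_j}|d\star\mathbf 1_Q|.$$

By (4.2), $\|S_j\|_2^2\le\sum_Q\|d\star\mathbf 1_Q\|_2^2\le C\delta N\log N$. This gives the first bound.

Now let $\liminf m_N/N>0$. For the $O(\Lambda)$ levels with $2^j\le\log^{11}N$, sum Lemma 4.2(a) over $Q$ to get

$$\|S_j\|_2^2\le CN\Lambda^3(\delta+\delta^2\log N).$$

For the other levels, $|Q|\le\delta N/\log^{11}N$. Partition the range of $l$ into sets $C_Q$ on which $Q$ attains the maximum. By Lemma 4.2(b), the segments with $|C_Q|\le N/\log^8N$ contribute at most $C\sum|Q|/\log^2N$ to $\|S_j\|_2^2$. There are at most $\log^8N$ other segments, and by (4.2) each contributes at most $C|Q|\log N$. Thus $\|S_j\|_2^2\le C\delta N/\log^2N$ at these levels.

Summing over $j$ gives $N^{-1/2}\|S^*\|_2\le C\Lambda^{5/2}(\sqrt\delta+\delta\sqrt{\log N})$. Take expectations. $\square$

### Proof of Lemma 4.4

For an interval $A$, put $\xi_k=\omega_k\mathbf 1_A(U_k)-q_k(A)$, $M(A)=\sum d_k\xi_k$ and $\pi(A)=Eq_0(A)$. Then $|\xi_k|\le1$ and $E\xi_k^2\le\pi(A)$.

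Cut $\mathbb Z$ into blocks of length $r$, and let $Y_b$ be the sum of $d_k\xi_k$ over block $b$. The even blocks form a martingale difference sequence, and so do the odd ones. By Burkholder's inequality, $EM(A)^4\le CE(\sum Y_b^2)^2$. Moreover,

$$\sum_bY_b^2=\sum_kd_k^2\xi_k^2+2\sum_{\substack{a,h\ge1\\a+h\le r}}\ \sum_{k\equiv a\ (\mathrm{mod}\ r)}d_kd_{k+h}\,\xi_k\xi_{k+h}.$$

Restricting a trigonometric polynomial to a residue class does not increase its supremum. Apply (1.4) to the stationary sequence $\xi_k\xi_{k+h}$. By (4.1), each inner sum has $L^2$ norm at most $n^{-1/3}\pi(A)^{1/2}$.

For the diagonal, use $\xi_k^2\le\xi_k+2q_k(A)$ and the orthogonality of the $\xi_k$ within residue classes. Its $L^2$ norm is at most $2rn^{-1/3}\pi(A)^{1/2}+4(Eq_0(A)^2)^{1/2}$. Since $r^4\le n^{1/3}$,

$$EM(A)^4\le C\big(Eq_0(A)^2+n^{-1/3}\pi(A)\big).$$

Let $\mathcal P_j$ be the dyadic partition of $(0,1]$ of mesh $2^{-j}$. By Cauchy–Schwarz, $\sum_{A\in\mathcal P_j}Eq_0(A)^2\le C2^{-j}$. Hence, with $L=\lceil3\log_2n\rceil$,

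$$\sum_{j=j_0}^LE\max_{A\in\mathcal P_j}|M(A)|\le C\big(2^{-j_0/4}+Ln^{-1/12}\big).$$

By dyadic chaining, it remains to control the oscillation of $M_N$ within the cells of $\mathcal P_L$. This is at most

$$V+\sum_k|d_k|\max_{A\in\mathcal P_L}q_k(A),\qquad V:=\max_{A\in\mathcal P_L}\sum_k|d_k|\,\omega_k\mathbf 1_A(U_k).$$

We have $\sum|d_k|\le2\sqrt n$ and $E\max_Aq_0(A)\le Cn^{-3/2}$, so the second term tends to $0$ in $L^1$.

Expanding the square gives $V^2\le2rn^{-1/3}V+2R$. Here $R$ is the sum of $|d_kd_{k'}|\omega_k$ over the pairs $k'\le k-r$ for which $U_k$ and $U_{k'}$ share a cell. Conditioning on $\mathcal F_{k-r}$ gives $ER\le Cn^{-1/2}$. Hence $V\to0$ in probability. $\square$

### Proof of Lemma 4.5

The martingale approximation follows Hannan (1973) and Peligrad and Wu (2010). Put

$$\zeta_j=E(Z_j\mid\mathcal F_0)-E(Z_j\mid\mathcal F_{-1}),\qquad j\ge0.$$

Then $Z_k=\sum_j\zeta_j\circ T^{k-j}$, an orthogonal sum.

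(a) Here $\sum d_kZ_k$ is the sum of the martingale differences $D_l=\sum_{j<s}d_{l+j}\,\zeta_j\circ T^l$. Lindeberg's condition follows from (4.1) and

$$D_l^2\le\Big(\sum_{j<s}d_{l+j}^2\Big)\Big(\sum_{j<s}\zeta_j^2\Big)\circ T^l.$$

The conditional variance is a sum over $j,j'<s$ of terms $\sum_lc_l\,Y\circ T^l$, with $c_l=d_{l+j}d_{l+j'}$ and $Y=E(\zeta_j\zeta_{j'}\mid\mathcal F_{-1})$. By (4.1),

$$\sum|c_l|\le2,\qquad\max|c_l|\to0,\qquad\sum c_l\to\mathbf 1(j=j').$$

For bounded $\mathcal F_0$-measurable $Y$, the covariances of $Y\circ T^l$ tend to zero, because $\mathcal F_{-\infty}$ is trivial. So $\sum c_l(Y\circ T^l-EY)\to0$ in $L^2$. By truncation, the same holds in $L^1$ for integrable $Y$. The conditional variance therefore tends to $\sum E\zeta_j^2=EZ_0^2$, and (F4) applies.

(b) Let $f\in L\log L$. Split the integral below according to whether $f(\lambda-y)\le e^{c_0I_N(\lambda)/2}$. By (4.2), uniformly in $y$ and in large $N$,

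$$\int_{I_N>A}I_N(\lambda)f(\lambda-y)\,d\lambda\le\int_{I_N>A}I_Ne^{c_0I_N/2}+\frac2{c_0}\int_{f>e^{c_0A/2}}f\log f\le\eta(A),\tag{4.9}$$

where $\eta(A)\to0$ as $A\to\infty$. In particular $\sup_N\int I_Nf<\infty$.

The spectral density of $(Z_k)$ is $f=\|\Phi\|^2$, where $\Phi(\lambda)=\sum\zeta_je(j\lambda)$ takes values in $L^2(P)$. Let $K_s$ be Fejér's kernel, and put

$$Z_k^{(s)}=\sum_{j<s}(1-j/s)\,\zeta_j\circ T^{k-j}.$$

The sequence $Z-Z^{(s)}$ has spectral density $f_s=\|\Phi-K_s*\Phi\|^2\le2f+2K_s*f$, and $\int f_s\to0$. By (4.9),

$$\limsup_NE\Big(\sum_kd_k(Z_k-Z_k^{(s)})\Big)^2\le A\int f_s+4\eta(A).$$

Let $s\to\infty$ and then $A\to\infty$. Since part (a) applies to each $Z^{(s)}$, the proof is complete. $\square$
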